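\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\rea}{\mathbb{R}}
\newcommand{\calp}{\mathcal{P}}
\newcommand{\calc}{\mathcal{C}}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{Global Convergence of Averaged Fuel Cell/Multi-Converter Networks with Monotone Loads: A Common-Filter Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies DC networks in which fuel cells supply, directly or through boost converters, any number of voltage-regulated boost and buck converters. A regulated converter absorbs constant power in steady state. This destroys the monotonicity used in PI passivity-based control and can make the network oscillate. We work with averaged models with duty-cycle limits, on a connected network with unknown monotone sources and loads, one load growing at least linearly. Each duty cycle is a static function of one low-pass filtered voltage. The filters share a time constant, which must exceed the $L/R$ ratio of every inductive branch, multiplied by a droop factor for the source converters. We prove that \emph{every} trajectory then converges to the set of DC operating points. An isolated operating point is asymptotically stable \emph{if and only if} it is a local minimum of a static potential. No minimum capacitance and no bound on the power or on the size of the network are needed. A test on two resistive circuits ensures that the boost loads reach their setpoints from all initial conditions; buck outputs retain the ohmic drop of their inductor. The bound on the time constant cannot be lowered in general. Finally, a small-signal bound shows that a lag of this order is unavoidable for any exactly regulating boost controller that is stable up to the static power limit for all input capacitances.
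\end{abstract}

\section{Introduction}
\label{sec1}
In a vehicle drive train or a DC microgrid, a fuel cell seldom feeds a single resistor. It feeds a network, and most of the devices on that network are converters that regulate their own output voltage. For one cell, one boost converter and one resistor, Cisneros \emph{et al.} \cite{CIS} showed that monotonicity of the polarization curve makes a proportional-integral passivity-based controller (PI-PBC) globally stabilizing when the equilibrium is known. Three obstacles separate that result from the applications that motivate it.
\begin{itemize}
\item A converter that regulates its output draws more current when its input voltage falls. The rest of the network therefore sees a \emph{non-monotone} element, and converters that are stable alone may oscillate together. This is the source--load interaction problem of Middlebrook \cite{MID}.
\item The operating point depends on all the curves and all the loads, so \emph{no converter knows it}. Since a cell has a maximum power, there may be several regulated operating points, or none.
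\item The converters are bilinear, their duty cycles are bounded, and the boost converter is \emph{non-minimum phase}.
\end{itemize}

In this paper we show that a first-order controller in each converter reduces the stability problem of the whole averaged network to a static one. The controller measures one voltage. Its only information on the plant is a number $T$, common to all the converters, that exceeds the inductive time constants.

The PI-PBC originates in \cite{HER}. It extends to converters joined by linear networks, but parameter errors produce voltage offsets \cite{ZON}. The adaptive version in \cite{BEL} identifies a two-parameter polarization curve for one converter, and is asymptotically stable under an excitation condition. Most nonlinear studies of networks replace the regulated converters by ideal constant power loads. Local stability is then obtained when these loads are dominated by resistive ones \cite{CUC}. It is also obtained when a load of power $P$ at voltage $v$ has an input capacitance above $\tau P/v^2$, where $\tau$ is the largest line time constant \cite{BELK}. Transient guarantees under capacitance and power bounds are given in \cite{CAV}. The topology-independent certificates of \cite{CAV2,CHE} retain the dynamics of the load converters, but they are small-signal results. We are not aware of a global result for arbitrary networks of regulated converter loads.

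Several ingredients used below are classical. The potential is the co-content of Brayton and Moser \cite{BRA}, and both its logarithmic terms and the role of the largest $L/R$ appear in \cite{BELK}. Stabilizing a load with a filtered bus voltage goes back at least to \cite{SUD}. Our proof applies Tellegen's theorem to filtered voltages \cite{PEN}, and the filter acts as a Zames--Falb multiplier \cite{ZAM}. The new step is to show that the \emph{nonlinear, saturated, closed-loop converters} are dissipative for the same multiplier as the network. The main contributions are the following.
\begin{itemize}
\item Convergence of all trajectories to the set of DC operating points, and a necessary and sufficient static condition for stability of an isolated one. Both hold for all capacitances, under the monotonicity, connectivity and growth conditions of Assumption \ref{ass1} (Proposition \ref{pro1}).
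\item A static test that is sufficient for global output voltage regulation (Proposition \ref{pro2}).
\item An adaptive PBC damping term for the boost loads, with arbitrary positive gains, that preserves convergence (Proposition \ref{pro3}).
\item Two converse results: the threshold on $T$ cannot be lowered in general, and no exactly regulating boost controller avoids the trade-off between lag and input capacitance (Propositions \ref{pro4} and \ref{pro5}).
\end{itemize}

Section \ref{sec2} describes the system. Section \ref{sec3} contains the controller and the main result, and Section \ref{sec4} adds adaptive damping. Section \ref{sec5} proves the converse results. Section \ref{sec6} applies the theory to the stack of \cite{CIS}, and Section \ref{sec7} concludes.

\section{System description}
\label{sec2}
As in \cite{CIS}, we use averaged models in continuous conduction, with currents of either sign allowed. All inductances, capacitances and series resistances are positive.

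\subsection{The fuel cells and the network}
The network has $n$ nodes besides the ground, with voltages $w\in\rea^n$, and inductive lines with currents $\iota_l$. Converter $j$ draws the current $J_j$ from node $k_j$. With $\mathbf e_k$ the $k$-th unit vector, the model is
\begin{subequations}\label{net}
\begin{align}
\calc\dot w&=-\nabla G(w)-\sum_l B_l\iota_l-\sum_j\mathbf e_{k_j}J_j,\label{kcl}\\
\Lambda_l\dot\iota_l&=B_l^\top w+E_l-R_l\iota_l .\label{line}
\end{align}
\end{subequations}
Here $\calc=\calc^\top>0$ is the capacitance matrix. Line $l$ has inductance $\Lambda_l$, resistance $R_l$ and a constant, possibly zero, series source $E_l$. Its incidence vector $B_l$ is of the form $\mathbf e_k-\mathbf e_m$ or $\pm\mathbf e_k$. The function
$$
G(w)=\sum_kG_k(w_k)+\sum_{k<m}G_{km}(w_k-w_m)
$$
collects the static two-terminal elements, whose current--voltage characteristics are $G_k'$ and $G_{km}'$.

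A fuel cell at node $k$ contributes $-d(w_k)$ to $G_k'$, where $d$ is the inverse of its polarization curve. For the Larminie--Dicks curve used in \cite{CIS},
\begin{equation}\label{ld}
V_{fc}(i)=c_1-c_2\ln i-c_3i-c_5e^{c_4i},\qquad c_2,c_3>0,\quad c_4,c_5\ge0,
\end{equation}
the map $d$ is decreasing and Lipschitz on $\rea$. No particular form of the curve is used below. Dynamic cell models with a double-layer capacitance are covered by adding internal nodes.

\subsection{The converters}
Each converter has an inductor current $i_j$, a capacitor voltage $v_j$ and a static element $g_j$ across the capacitor. Its control is the switch ratio $u_j\in[\underline u_j,1]$, with $0<\underline u_j<1$. We omit the index $j$ when discussing one converter. There are two ways to connect it.

In a converter of \emph{type A} the inductor faces the network:
\begin{equation}\label{typeA}
L\frac{di}{dt}=w_k-ri-uv,\qquad C\dot v=ui-g(v),\qquad J=i .
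\end{equation}
This is a boost converter with duty cycle $1-u$ feeding the load $g$. The system of \cite{CIS} consists of one node, one cell and one such converter.

In a converter of \emph{type B} the switch faces the network:
\begin{equation}\label{typeB}
L\frac{di}{dt}=uw_k-ri-v,\qquad C\dot v=i-g(v),\qquad J=ui .
\end{equation}
If $g$ is a load, this is a buck converter. If $g=-d$, it is the fuel cell/boost unit of \cite{CIS} \emph{supplying} the network. In that case $v$ is the cell voltage, $C$ the coupling capacitor and $-i$ the boost inductor current.

\begin{assumption}\label{ass1}
(i) All the characteristics $G_k'$, $G_{km}'$ and $g_j$ are nondecreasing and locally Lipschitz on $\rea$. (ii) The $n$ nodes are connected through lines and linear resistors, and at least one $g_j$ satisfies $\liminf_{|v|\to\infty}g_j(v)/v>0$. (iii) Different converters of type B are attached to different nodes.
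\end{assumption}

The growth condition holds as soon as one converter load has a resistive part. Condition (iii) says that each type B converter has its own capacitor on the network side.

\section{Proposed Controller: Convergence and Regulation}
\label{sec3}

\subsection{The controller and its operating points}
Each converter filters the averaged voltage on the network side of its switch:
\begin{equation}\label{ctl}
u=U(\psi),\qquad
T\dot\psi=\begin{cases}uv-\psi&\text{(type A)},\\ w_k-\psi&\text{(type B)}.\end{cases}
\end{equation}
The constant $T>0$ is the same for all converters. We write $\sat$ for the saturation to $[\underline u,1]$.

For type A, with setpoint $v^\star>0$, we take
\begin{equation}\label{UA}
U(\psi)=\sat(\psi/v^\star),\qquad \phi(\psi):=\psi/U(\psi).
\end{equation}
The function $\phi$ is Lipschitz and nondecreasing, and equals $v^\star$ on $[\underline uv^\star,v^\star]$. Inside this interval \eqref{ctl} is the integral action
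\begin{equation}\label{logint}
T\frac{d}{dt}\ln u=\frac{v-v^\star}{v^\star},
\end{equation}
written in the familiar automatic-reset form, which prevents windup.

For type B we allow any Lipschitz $U:\rea\to[\underline u,1]$ such that, for some constant $\gamma$,
\begin{equation}\label{UB}
\phi(\psi):=\psi U(\psi)\quad\text{satisfies}\quad 0\le\phi'\le\gamma U\quad\text{almost everywhere.}
\end{equation}
Two choices are of interest.
\begin{itemize}
\item For a buck load, $U(\psi)=\sat(v^\star/\max\{\psi,v^\star\})$, with $\gamma=1$. An unsaturated steady state has $v+ri=v^\star$, whatever the supply voltage.
\item For a fuel cell/boost source, $U(\psi)=\sat((\max\{\psi,0\}/v^\star)^\alpha)$ with $\alpha>0$, so that $\gamma=1+\alpha$. This droop law is a filtered form of the power law in \cite{ROD}. An unsaturated steady state has $\underline u^{1/\alpha}v^\star\le w_k\le v^\star$.
\end{itemize}
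We set $\gamma=1$ for type A and define
\begin{equation}\label{tau}
\tau:=\max\Big\{\max_l\frac{\Lambda_l}{R_l},\ \max_j\gamma_j\frac{L_j}{r_j}\Big\}.
\end{equation}

For type B, let $\bar v(\psi)$ be the unique solution of $\bar v+rg(\bar v)=\phi(\psi)$. The steady-state input current of a converter is
$$
I(\psi):=\frac{g(\phi(\psi))}{U(\psi)}\quad\text{(type A)},\qquad
I(\psi):=U(\psi)\,g(\bar v(\psi))\quad\text{(type B)}.
$$
For unsaturated boost and buck loads, $\psi I(\psi)$ is constant. They are therefore constant power loads in steady state.

Let $z:=(\omega,(\psi_j)_{j\in A})$, where $\omega\in\rea^n$ and $A$ indexes the type A converters. For type B we identify $\psi_j$ with $\omega_{k_j}$. Define the potential
\begin{equation}\label{pot}
\calp(z):=G(\omega)+\sum_l\frac{(B_l^\top\omega+E_l)^2}{2R_l}
+\sum_{j\in A}\frac{(\omega_{k_j}-\psi_j)^2}{2r_j}+\sum_j\int_0^{\psi_j}I_j(s)\,ds .
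\end{equation}
It involves no capacitance, no inductance and not $T$. In general it is not convex. To each $z$ we associate the \emph{rest state}
\begin{equation}\label{rest}
w=\omega,\quad \iota_l=\frac{B_l^\top\omega+E_l}{R_l},\quad
(i,v)=\begin{cases}\big((\omega_k-\psi)/r,\ \phi(\psi)\big)&\text{(type A)},\\
\big(g(\bar v(\psi)),\ \bar v(\psi)\big)&\text{(type B)}.\end{cases}
\end{equation}

\begin{lemma}\label{lem1}
Under Assumption \ref{ass1}, the equilibria of the closed loop are exactly the rest states with $\nabla\calp(z)=0$. Moreover, $\calp$ is radially unbounded.
\end{lemma}
\begin{proof}
The steady-state equations of the filters, the inductors and the type B capacitors are equivalent to \eqref{rest}. The remaining equations, those of \eqref{kcl} and of the type A capacitors, then read $\nabla\calp(z)=0$.

Each $g_j$ is nondecreasing and $\underline u_j\le U_j\le1$. Hence there is $c$ such that $I_j(s)\ge-c$ for $s\ge0$ and $I_j(s)\le c$ for $s\le0$. Together with the convexity of $G_k$ and $G_{km}$, this bounds every term of \eqref{pot} below by $-c'(1+|z|)$.

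For the converter $j_0$ in Assumption \ref{ass1}(ii), the ratio $I(s)/s$ equals $g(\phi)/(\phi U^2)$ for type A and $U^2g(\bar v)/(\bar v+rg(\bar v))$ for type B. Its lower limit as $|s|\to\infty$ is positive, so its integral grows quadratically in $\psi_{j_0}$. By connectivity, this term, the lines, the linear resistors and the third term of \eqref{pot} supply a positive definite quadratic form in $z$.
\end{proof}

We call the critical points of $\calp$ the \emph{DC operating points}.

\subsection{Three dissipation identities}
The proof in \cite{CIS} uses the deviation of each voltage from a known equilibrium. We use instead its deviation from its own filtered value. Identities between time functions are understood almost everywhere. The first one concerns an inductive branch.

\begin{lemma}\label{lem2}
Let $\Lambda\dot\iota=\nu-R\iota$ and $T\dot{\bar\nu}=\nu-\bar\nu$, with $\Lambda<TR$. Set $\eta:=\iota-\bar\nu/R$ and $\theta:=(1-\Lambda/(TR))^{-1}>0$. Then
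\begin{equation}\label{id1}
\iota(\nu-\bar\nu)=\frac{d}{dt}\Big[\frac{T\bar\nu^2}{2R}+\frac{\theta\Lambda}{2}\eta^2\Big]+\theta R\eta^2 .
\end{equation}
If $\eta$ vanishes on an interval, then $\nu=\bar\nu$ there.
\end{lemma}
\begin{proof}
Differentiation gives $\nu-\bar\nu=\theta(\Lambda\dot\eta+R\eta)$, which proves the last claim. Substituting it in $\iota(\nu-\bar\nu)=\eta(\nu-\bar\nu)+T\bar\nu\dot{\bar\nu}/R$ yields \eqref{id1}.
\end{proof}

The second concerns the switch, capacitor and load of a type A converter.

\begin{lemma}\label{lem3}
Along the solutions of \eqref{typeA}, \eqref{ctl} and \eqref{UA}, with $g$ nondecreasing,
\begin{equation}\label{id2}
i(uv-\psi)=\frac{d}{dt}\Big[T\int_0^\psi I(s)\,ds+\frac C2(v-\phi(\psi))^2\Big]+\Delta,\qquad\Delta\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Since $\psi=u\phi$, we have $T\dot\psi=u(v-\phi)$ and
\begin{align*}
i(uv-\psi)&=[C\dot v+g(v)](v-\phi)\\
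&=\frac{d}{dt}\Big[\frac C2(v-\phi)^2\Big]+g(\phi)(v-\phi)+\underbrace{C\dot\phi\,(v-\phi)+[g(v)-g(\phi)](v-\phi)}_{=:\Delta}.
\end{align*}
The second term equals $TI(\psi)\dot\psi$. Because $\phi$ is nondecreasing, $\dot\phi\dot\psi\ge0$, and $\dot\psi$ has the sign of $v-\phi$. Both terms of $\Delta$ are thus nonnegative.
\end{proof}

For type B the inductor lies behind the switch, so Lemma \ref{lem2} does not apply to it. The storage function uses an auxiliary state, which is not implemented.

\begin{lemma}\label{lem4}
Consider \eqref{typeB}, \eqref{ctl} and \eqref{UB}, with $g$ as in Assumption \ref{ass1}(i) and $T>\gamma L/r$. There exist a locally Lipschitz scalar equation $\dot y=f(\psi,i,y)$ and a continuous function $N(\psi,i,v,y)\ge0$ with the following properties.
\begin{itemize}
\item[(a)] $N=0$ if and only if $v=y=\bar v(\psi)$ and $i=g(\bar v(\psi))$. If $\psi$ and $N$ are bounded, so are $i$, $v$ and $y$.
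\item[(b)] Along solutions $N$ is locally absolutely continuous, and
\begin{equation}\label{id3}
ui(w_k-\psi)=\frac{d}{dt}\Big[T\int_0^\psi I(s)\,ds+N\Big]+\Delta,\qquad\Delta\ge0 .
\end{equation}
\item[(c)] If $w_k=\psi$ and $\Delta=0$ on an interval, then $N=0$ there.
\end{itemize}
\end{lemma}
\begin{proof}
Introduce the coordinate $p:=T\int_0^\psi U(s)\,ds$ and define $h$ by $h(p)=\phi(\psi)$. Then
\begin{equation}\label{pdot}
\dot p=u(w_k-\psi),\qquad L\frac{di}{dt}=\dot p+h(p)-ri-v .
\end{equation}
By \eqref{UB}, $h$ maps $\rea$ onto $\rea$ and $0\le h'\le\gamma/T<a:=r/L$. Hence $\kappa(s):=as-h(s)$ is an increasing bi-Lipschitz bijection. Let $\chi(s)$ be the least solution of $h(\chi)=s+rg(s)$. The function $\chi$ is strictly increasing, possibly with jumps, and tends to $\pm\infty$ as $s\to\pm\infty$.

Define $q$ and the auxiliary dynamics by
\begin{equation}\label{aux}
\kappa(q)=\zeta:=ap-ri-y,\qquad rC\dot y=h(q)-y-rg(y)=h(q)-h(\chi(y)),
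\end{equation}
and set
$$
N:=\frac C2(v-y)^2+\frac{D_1+D_2}{r},\qquad
D_1:=\int_q^p[\kappa(s)-\kappa(q)]\,ds,\qquad
D_2:=\int_{\bar v}^y[\chi(s)-p]\,ds .
$$

(a) We have $D_1\ge\frac12(a-\gamma/T)(p-q)^2$. Since $h(p)=\bar v+rg(\bar v)$, the integrand $\chi(s)-p$ has the sign of $s-\bar v$ for $s\neq\bar v$. Thus $D_2>0$ unless $y=\bar v$. Also, $D_2\to\infty$ as $|y|\to\infty$, uniformly for bounded $p$. Both claims now follow from
\begin{equation}\label{kk}
\kappa(p)-\kappa(q)=ri+y-h(p).
\end{equation}

(b) Let $F(y):=\int_0^y\chi(s)\,ds$. The function $F(s)-ps$ has the unique minimizer $\bar v$. Therefore the convex conjugate $F^*$ is continuously differentiable with $(F^*)'(p)=\bar v$, and $D_2=F(y)+F^*(p)-py$. The chain rule $\frac{d}{dt}F(y)=\chi(y)\dot y$ holds almost everywhere, because $\chi$ is locally bounded and $y$ is $C^1$. Consequently,
$$
\dot D_1=[\kappa(p)-\kappa(q)]\dot p-(p-q)\dot\zeta,\qquad
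\dot D_2=[\chi(y)-p]\dot y+(\bar v-y)\dot p .
$$
Adding these and using \eqref{kk} gives
\begin{equation}\label{D12}
\dot D_1+\dot D_2=r[i-g(\bar v)]\dot p-(p-q)(\dot\zeta+\dot y)-[q-\chi(y)]\dot y .
\end{equation}
From \eqref{pdot} and \eqref{kk},
$$
\dot\zeta+\dot y=a[v+ri-h(p)]=a[v-y+\kappa(p)-\kappa(q)].
$$
From \eqref{aux} we have $ri+y-h(q)=a(p-q)$, and so
$$
C(\dot v-\dot y)=\frac{p-q}{L}-[g(v)-g(y)].
$$
When the last two identities and \eqref{D12} are inserted in $\dot N$, the terms $(p-q)(v-y)/L$ cancel. We obtain $\dot N=[i-g(\bar v)]\dot p-\Delta$, where
$$
\Delta:=\frac{(p-q)[\kappa(p)-\kappa(q)]}{L}+(v-y)[g(v)-g(y)]+\frac{[q-\chi(y)][h(q)-h(\chi(y))]}{r^2C}.
$$
Each term of $\Delta$ is nonnegative by monotonicity. Since $i\dot p=ui(w_k-\psi)$ and $g(\bar v)\dot p=TI(\psi)\dot\psi$, this is \eqref{id3}.

(c) If $\Delta=0$, then $q=p$ and $h(p)=h(\chi(y))=y+rg(y)$. Hence $y=\bar v$, and $i=g(\bar v)$ by \eqref{kk}. If also $w_k=\psi$, then $p$ and $i$ are constant, and \eqref{pdot} gives $v=h(p)-ri=\bar v$.
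\end{proof}

\subsection{Main result}
\begin{proposition}\label{pro1}
Consider the system \eqref{net}, \eqref{typeA}, \eqref{typeB} under Assumption \ref{ass1}, in closed loop with \eqref{ctl}, \eqref{UA} and \eqref{UB}. Assume $T>\tau$. Then, \emph{for all} values of the capacitances, the following hold.
\begin{itemize}
\item[(i)] Every solution exists for all $t\ge0$, is bounded and converges to the set of equilibria. If the DC operating points are isolated, it converges to a single equilibrium.
\item[(ii)] The equilibrium associated with an isolated DC operating point $z^\star$ is asymptotically stable if $z^\star$ is a local minimum of $\calp$, and is unstable otherwise.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\omega$ obey $T\dot\omega=w-\omega$. At a node with a type B converter, $\omega_k$ is the controller state $\psi$; this is consistent by Assumption \ref{ass1}(iii). The other components of $\omega$ are auxiliary. We also append the states $y_j$ of Lemma \ref{lem4}. The extended system is locally Lipschitz, and the auxiliary states do not affect the original ones.

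Write $e:=w-\omega$. Since $\dot w=\dot e+e/T$,
\begin{equation}\label{id0}
e^\top[\calc\dot w+\nabla G(w)]=\frac{d}{dt}\Big[TG(\omega)+\frac12e^\top\calc e\Big]+\frac1Te^\top\calc e+e^\top[\nabla G(w)-\nabla G(\omega)].
\end{equation}
The last term is nonnegative because $G$ is convex. Now multiply \eqref{kcl} by $e^\top$ to get
\begin{equation}\label{tel}
0=e^\top[\calc\dot w+\nabla G(w)]+\sum_l\iota_lB_l^\top e+\sum_jJ_je_{k_j}.
\end{equation}
We expand each term of \eqref{tel}.
\begin{itemize}
\item For line $l$, apply \eqref{id1} with $\nu=B_l^\top w+E_l$ and $\bar\nu=B_l^\top\omega+E_l$.
\item For type A, write $Je_k=i(\nu-\bar\nu)+i(uv-\psi)$, with $\nu=w_k-uv$ and $\bar\nu=\omega_k-\psi$. The filters have the same time constant, so $T\dot{\bar\nu}=\nu-\bar\nu$. Apply \eqref{id1} with $(\Lambda,R)=(L,r)$ to the first summand, and \eqref{id2} to the second.
\item For type B, apply \eqref{id3}.
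\end{itemize}
Let $b$ range over the lines and the type A inductors, and define
\begin{equation}\label{W}
W:=T\calp(z)+\frac12e^\top\calc e+\sum_b\frac{\theta_b\Lambda_b}{2}\eta_b^2+\sum_{j\in A}\frac{C_j}{2}(v_j-\phi_j(\psi_j))^2+\sum_{j\notin A}N_j .
\end{equation}
Then \eqref{id0} and \eqref{tel} yield
\begin{equation}\label{dW}
\dot W\le-\frac1Te^\top\calc e-\sum_b\theta_bR_b\eta_b^2-\sum_j\Delta_j\le0 .
\end{equation}
Notice that $W\ge T\calp(z)$, with equality exactly at the rest state \eqref{rest} completed with $y_j=\bar v_j$.

(i) By Lemmas \ref{lem1} and \ref{lem4}(a), the continuous function $W$ has compact sublevel sets. Hence solutions are bounded and exist for all $t\ge0$. The limit set of a solution is compact, connected and invariant, and $W$ is constant on it.

Along a solution in this set, every dissipation term in \eqref{dW} vanishes. From $e=0$, the vector $w=\omega$ is constant. From $\eta_b=0$ and Lemma \ref{lem2}, each type A converter has $uv=\psi$. Its state $\psi$ is then constant and $v=\phi(\psi)$. Lemma \ref{lem4}(c) gives $N_j=0$ for type B. The solution is thus the rest state of a constant $z$, that is, an equilibrium. If the equilibria are isolated, the connected limit set is a point.

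(ii) An isolated critical point that is a local minimum is a strict one. Then $W-T\calp(z^\star)$ is locally positive definite, which with \eqref{dW} proves stability of the extended equilibrium. Attractivity follows from (i) and isolation. The original system inherits both properties, since the auxiliary states can be started at their equilibrium values.

If $z^\star$ is not a local minimum, there are points $z_0$ arbitrarily close to it with $\calp(z_0)<\calp(z^\star)$. The solution issued from the rest state of $z_0$ satisfies $W\le T\calp(z_0)$. By (i) it approaches equilibria with $\calp<\calp(z^\star)$. These lie outside a fixed neighborhood of the isolated equilibrium, which is therefore unstable.
\end{proof}

\begin{remark}\label{rem1}
Where it exists, $\nabla^2\calp$ is the Jacobian of the DC circuit equations. Follow a branch of operating points along which this matrix is continuous and initially positive definite. By (ii), the branch is asymptotically stable until the matrix becomes singular, which is the \emph{static} limit of the network. The bound $T>\tau$ does not deteriorate as this limit is approached. Nor is it a time-scale separation, since large capacitors make the plant arbitrarily slower than $T$.
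\end{remark}

\begin{remark}\label{rem2}
The rest state \eqref{rest} does not depend on $G$ or on the type A loads. If these undergo a step change while the system is in equilibrium, \eqref{dW} gives $\calp(z(t))\le\calp(z(0))$ for the new potential. If the connected component of this sublevel set that contains $z(0)$ has only one critical point, the solution converges to it. This transient stability certificate holds for all capacitances.
\end{remark}

\begin{remark}\label{rem3}
It is shown in \cite{FAN} that a voltage-fed PI leaves the low-current equilibrium of a boost converter unstable for all positive gains. There is no conflict with Proposition \ref{pro1}. That controller raises $u$ when $v<v^\star$, whereas \eqref{logint} lowers it.
\end{remark}

\subsection{Output voltage regulation}
At a DC operating point some converters may be saturated, as must happen in overload. Whether this occurs is now a static question, for which we give a test. Define the monotone envelopes
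$$
I_j^+(s):=\sup_{\sigma\le s}I_j(\sigma),\qquad I_j^-(s):=\inf_{\sigma\ge s}I_j(\sigma).
$$
They are finite by the bounds in the proof of Lemma \ref{lem1}, and they are continuous and nondecreasing. Let $\calp^\pm$ be the \emph{convex} functions obtained by putting $I_j^\pm$ in place of $I_j$ in \eqref{pot}. For a type A converter with $g(v^\star)\ge0$, the envelopes on $[\underline uv^\star,v^\star]$ are the constant currents
\begin{equation}\label{sinks}
I^+=g(v^\star)/\underline u,\qquad I^-=g(v^\star).
\end{equation}

\begin{proposition}\label{pro2}
Under the conditions of Proposition \ref{pro1}, assume that $\calp^+$ and $\calp^-$ have unique minimizers $z^{\rm lo}$ and $z^{\rm hi}$, respectively. Then every DC operating point satisfies $z^{\rm lo}\le z\le z^{\rm hi}$ componentwise. In particular, for \emph{all} initial conditions:
\begin{itemize}
\item $v_j(t)\to v_j^\star$ for each type A converter with $\underline u_jv_j^\star\le\psi_j^{\rm lo}$ and $\psi_j^{\rm hi}\le v_j^\star$;
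\item $v_j(t)+r_ji_j(t)\to v_j^\star$ for each buck load, controlled as above, with $v_j^\star\le\psi_j^{\rm lo}$ and $\psi_j^{\rm hi}\le v_j^\star/\underline u_j$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\vee$ and $\wedge$ denote the componentwise maximum and minimum. Each term of $\calp^+$ is a function of one coordinate or a convex function of the difference of two. Hence
$$
\calp^+(z\wedge z^{\rm lo})+\calp^+(z\vee z^{\rm lo})\le\calp^+(z)+\calp^+(z^{\rm lo}).
$$
If $\nabla\calp(z)=0$, then $\nabla\calp^+(z)\ge0$ componentwise, because $I_j^+\ge I_j$. Convexity then gives $\calp^+(z\vee z^{\rm lo})\ge\calp^+(z)$. Thus $z\wedge z^{\rm lo}$ minimizes $\calp^+$, and uniqueness yields $z\ge z^{\rm lo}$. The upper bound is symmetric. Under the stated inequalities, $\phi_j(\psi_j)=v_j^\star$ at every DC operating point, and Proposition \ref{pro1}(i) completes the proof.
\end{proof}

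\section{Adaptive PBC Damping}
\label{sec4}
The integral action \eqref{logint} has no gain with which to damp the transient. In this section we show that the passive output of \cite{CIS,HER} provides one for each type A converter, if its current is also measured. The unknown load current is estimated in the manner of \cite{SAN}.

Write $\bar u:=U(\psi)$ and $m:=\min\{\bar u-\underline u,\,1-\bar u\}$. We keep $T\dot\psi=uv-\psi$ and replace $u=U(\psi)$ by
\begin{subequations}\label{ada}
\begin{align}
u&=\bar u+\delta,\qquad \delta=-\sat_{[-m,m]}(K_P\hat y_N),\\
\hat y_N&=\frac{\hat g}{\bar u}\,v-v^\star i,\qquad \dot{\hat g}=K_I\frac{v}{\bar u}\,\delta .
\end{align}
\end{subequations}
By construction, $u\in[\underline u,1]$.

\begin{proposition}\label{pro3}
Under the conditions of Proposition \ref{pro1}, let any subset of the type A converters use \eqref{ada}, each with its own \emph{arbitrary} gains $K_P,K_I>0$. Then all signals are bounded, and the states other than $\hat g$ converge to the set of equilibria of Lemma \ref{lem1}. Proposition \ref{pro2} remains valid. So does Proposition \ref{pro1}(ii), with $\hat g=g(v^\star)$, at operating points where these converters have $\underline u<\bar u<1$.
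\end{proposition}
\begin{proof}
Only Lemma \ref{lem3} changes. Now $\psi=\bar u\phi$, so
$$
i(uv-\psi)=ui(v-\phi)+\delta\phi i,\qquad TI(\psi)\dot\psi=g(\phi)(v-\phi)+\delta\,g(\phi)\frac{v}{\bar u}.
$$
The right-hand side of \eqref{id2} therefore acquires the term $-\delta[g(\phi)v/\bar u-\phi i]$. If $\delta\ne0$ then $m>0$, so $\phi=v^\star$ and $\dot\phi=0$. Hence $\Delta\ge0$ still holds, and the new term equals
$$
-\delta\hat y_N+\delta[\hat g-g(v^\star)]\frac v{\bar u}\ \ge\ \frac{\delta^2}{K_P}+\frac{d}{dt}\frac{[\hat g-g(v^\star)]^2}{2K_I}.
$$
Add $[\hat g-g(v^\star)]^2/(2K_I)$ to $W$ for each such converter. Then \eqref{dW} holds with the extra terms $-\delta^2/K_P$. On a limit set $\delta=0$, and the proof of Proposition \ref{pro1}(i) applies unchanged.

At an equilibrium with $m>0$, the condition $\delta=0$ forces $\hat y_N=0$, that is, $\hat g=g(v^\star)$. An isolated operating point thus gives an isolated equilibrium, and the proof of (ii) applies as well.
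\end{proof}

\section{Limits of Performance}
\label{sec5}

\subsection{The threshold cannot be lowered}
Proposition \ref{pro1} fails for $T<\tau$ already in the configuration of \cite{CIS}.

\begin{proposition}\label{pro4}
Consider one node, with capacitance $C_0$ and a cell whose polarization curve is affine and decreasing, with open-circuit voltage in $(\underline uv^\star,v^\star)$. Let it feed one type A converter with a load resistance $R_L$, under \eqref{ctl} and \eqref{UA} with $T<\tau=L/r$. For every sufficiently large $R_L$, there are $C$ and $C_0$ for which a nondegenerate local minimum of $\calp$ is unstable.
\end{proposition}
\begin{proof}
Without load, $\calp$ is a strictly convex quadratic whose minimizer is unsaturated. For large $R_L$ there is a nondegenerate minimum nearby, with $\epsilon:=ri^\star/\psi^\star>0$ as small as desired. We may therefore assume $\epsilon<1$ and $(1+\epsilon)T<\tau$.

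Hold the node voltage fixed and let $\tau_c:=R_LC$. The relative deviations $\xi_i,\xi_v,\xi_u$ of $i,v,u$ satisfy, to first order,
$$
\epsilon(1+\tau s)\xi_i=-\xi_v-\xi_u,\qquad(1+\tau_cs)\xi_v=\xi_i+\xi_u,\qquad Ts\,\xi_u=\xi_v .
$$
The characteristic polynomial is
$$
\epsilon T\tau\tau_cs^3+\epsilon T(\tau+\tau_c)s^2+[(1+\epsilon)T-\epsilon\tau]s+1-\epsilon .
$$
By Routh's criterion it has two roots with positive real part if
$$
(\tau+\tau_c)[(1+\epsilon)T-\epsilon\tau]<\tau\tau_c(1-\epsilon).
$$
This holds for large $C$, because $(1+\epsilon)T<\tau$. As $C_0\to\infty$, the row of the full Jacobian that corresponds to the node voltage tends to zero. The unstable roots therefore persist for large $C_0$.
\end{proof}

\subsection{A bound for every controller}
Consider now a type A converter under an \emph{arbitrary} controller, which may measure $w_k$, $i$ and $v$. Fix an operating point with $v^\star,i^\star>0$ and
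$$
\rho:=\frac{w_k^\star-2ri^\star}{i^\star}>0 .
$$
Let $Y(s)$ and $H(s)$ be the small-signal transfer functions of the controlled converter from $w_k$ to $i$ and to $v$. We assume that they are real rational and finite at $s=0$, and that regulation is exact, that is, $H(0)=0$. When $H$ is stable, $H'(0)$ is the time integral of the output voltage error after a unit step of $w_k$.

The load may be dynamic. Let $Y_L(s)$ be its small-signal admittance, rational and finite at $s=0$, and set $\lambda:=v^\star Y_L(0)/(u^\star i^\star)$. Thus $\lambda=1$ for a resistor, $\lambda=0$ for a load of zero slope, and $\lambda=-1$ for a load that absorbs constant power in steady state.

The supply is a voltage source behind a line with resistance $R$ and inductance $\tau_0R$, with a node capacitance $C_0$. The source voltage is chosen to give the fixed operating point.

\begin{proposition}\label{pro5}
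In this setting the static limit is $R=\rho$. If, for given $\tau_0$ and $C_0$, the linearized interconnection has no pole in the open right half-plane for any $R\in(0,\rho)$, then
\begin{equation}\label{bound}
(1+\lambda)\,u^\star H'(0)+\rho\,C_0\ \ge\ \tau_0+\frac L\rho .
\end{equation}
The controller \eqref{ctl}, \eqref{UA}, when unsaturated, has $u^\star H'(0)=T(1+r/\rho)$.
\end{proposition}
\begin{proof}
For any control, $w_ki-ri^2-\frac{d}{dt}\big(\frac12Li^2+\frac12Cv^2\big)$ equals the power absorbed by the load. Linearizing this balance and dividing by $i^\star$ gives
$$
1+(\rho-Ls)Y(s)=\Big[u^\star+\frac{v^\star}{i^\star}\big(Cs+Y_L(s)\big)\Big]H(s)=(1+\lambda)u^\star H'(0)\,s+O(s^2).
$$
In particular $Y(0)=-1/\rho$, so the DC equations become singular at $R=\rho$. The supply impedance is
$$
Z_R(s)=\frac{R(1+\tau_0s)}{1+RC_0s(1+\tau_0s)}=R[1+(\tau_0-RC_0)s]+O(s^2).
$$
Combining the two expansions,
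$$
1+Z_\rho(s)Y(s)=\Big[(1+\lambda)u^\star H'(0)+\rho C_0-\tau_0-\frac L\rho\Big]s+O(s^2).
$$
If \eqref{bound} fails, this is negative at some small $s_0>0$. The continuous function $R\mapsto1+Z_R(s_0)Y(s_0)$ equals $1$ at $R=0$, so it vanishes for some $R\in(0,\rho)$. For this $R$, the number $s_0$ is a closed-loop pole, a contradiction.

For the proposed controller, $T\dot\psi=u(v-v^\star)$. Hence $u^\star H(s)$ is $Ts$ times the transfer function from $w_k$ to $\psi$. In steady state $\psi=w_k-ri$, so that transfer function has DC gain $1-rY(0)=1+r/\rho$.
\end{proof}

\begin{remark}\label{rem4}
Take $\tau_0=L/r=\tau$ and $\lambda\ge0$. Any controller that is stable up to the static limit for all $C_0>0$ has
$$
u^\star H'(0)\ge\frac{\tau(1+r/\rho)}{1+\lambda}.
$$
The integrated error of the proposed controller is $(1+\lambda)T/\tau$ times this bound. As $T\downarrow\tau$, it is optimal for loads of zero slope and within a factor of two for resistors.
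\end{remark}

\begin{remark}\label{rem5}
For $\lambda=-1$ the controller drops out of \eqref{bound}, which becomes $C_0\ge\tau_0/\rho+L/\rho^2$. This is the case of a boost converter that regulates \emph{exactly} a DC link feeding a regulated buck load. No controller can then give stability up to the static limit without a minimum capacitance. In this sense, the droop of the source converters in Proposition \ref{pro1} cannot be removed.
\end{remark}

\section{Numerical Example}
\label{sec6}
We evaluate the conditions for the data of \cite[Table I]{CIS}; no simulation is involved. The curve is \eqref{ld} with
$$
(c_1,\dots,c_5)=(39.3543,\ 2.5825,\ 0.1808,\ 0.0046,\ 1.2610),
$$
and the inductor has $L=36.1\,\mu$H and $r=0.1\,\Omega$, so that $L/r=0.361$ ms.

\subsection{Several boost converters on one stack}
Let the stack feed any number of type A converters with this inductor, $v_j^\star=40$ V and $\underline u_j=0.4$. The loads satisfy Assumption \ref{ass1} and $g_j(v_j^\star)\ge0$. Suppose the total demand $P=\sum_jv_j^\star g_j(v_j^\star)$ lies between $20$ W and $688$ W.

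By \eqref{sinks}, the two test circuits draw the total currents $P/16$ and $P/40$, both in $[0.5,43]$ A. We have $V_{fc}(0.5)\approx39.79$ V and $V_{fc}(43)-43r\approx16.03$ V. In both circuits, therefore, every $\psi_j$ lies in $[16,40]$ V, where \eqref{sinks} is valid. The functions $\calp^\pm$ are strictly convex, so these solutions are their unique minimizers.

By Proposition \ref{pro2}, any $T>0.361$ ms drives all the outputs to $40$ V, from all initial conditions and for all capacitances. For comparison, the largest power that a single such converter can deliver in steady state is about $690$ W.

\subsection{Stacks feeding a microgrid}
Let the same fuel cell/boost units act as type B sources, with $\underline u=0.4$ and $\alpha=20$. An unsaturated unit holds its node within $4.5\%$ of $v^\star$ in steady state. Its entry in \eqref{tau} is $21\times0.361<7.6$ ms. With $T=7.6$ ms, Proposition \ref{pro1} covers every network under Assumption \ref{ass1} made of such units and of lines, boost loads and buck loads with $L/R<7.6$ ms.

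\section{Concluding Remarks}
\label{sec7}
Monotonicity of the polarization curve remains useful when the equilibrium is unknown and the converters behave as constant power loads. If each voltage is compared with its filtered value, the network and the regulated converters share one Lyapunov function, built on the DC potential. Stability then depends on static data only, and the required lag is of the smallest possible order.

The results concern averaged models in continuous conduction, with constant monotone sources and loads and exactly the same $T$ in all filters. Exact regulation is proved for boost loads; buck loads keep the drop $ri$, and source converters keep a droop. Unequal filter constants, exact regulation of buck loads and experimental validation are left open.

\end{document}
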